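# Tolerable Rates of Combined Attacks in Supervisory Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A plant that cannot be protected from an attacker who acts at every opportunity may still be protected when attacks are limited in rate. We study finite, partially observed plants with deterministic supervisors, under any combination of actuator enablement, sensor erasure and sensor insertion attacks. Attack actions are charged to channels, and channel $j$ carries at most $b+\delta_jt$ actions during any $t$ consecutive control decisions. The *capacity region* consists of the rate vectors $\delta$ such that, for every burst size $b$, some nonblocking supervisor, depending on $b$, prevents damage.

We prove that it is decidable whether this region contains a vector of positive rates: if it does, it contains an explicitly computable one. We also prove that the region can be approximated to any precision by testing one computable burst size. In contrast, it is undecidable whether the capacity of a single channel exceeds $1$. The results hold whether nonblocking is required only in the absence of attacks or also after them. Our computable bounds are far too large for direct implementation. A traffic control example has a nonconvex capacity region.

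## 1 Introduction

Networked sensors and actuators give an intruder a way into the feedback loop. Carvalho et al. (2018) modeled such intrusions for discrete event systems. They characterized when a given supervisor, switched to a safe mode once an attack is certain, keeps the plant out of its unsafe states. Their attacker may act at every opportunity. They left combined attacks, less active attackers, blocking and other responses for further study.

When the all-out attacker wins, the designer still needs to know how much tampering the plant can bear. A supervisor can buy security with time. It can repeat a measurement or exercise an actuator, so that a deception has to be sustained. This paper asks which attack rates the best supervisor can withstand.

We limit attacks by a rate and a burst size, as Cruz (1991) did for network traffic and De Persis and Tesi (2015) did for denial of service. For a fixed burst size and rational rates, synthesis is a finite-state problem. A rate is called tolerable only if every burst size can be handled, which involves infinitely many such problems. Asking for *some* positive tolerable rate adds a second unbounded quantifier.

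Resilient supervisors have been synthesized for several fixed attack models (Wang et al., 2019; Su, 2020; Meira-Góes et al., 2023; Lin et al., 2026). Li et al. (2020) studied state estimation under a given attack budget. Dong and Li (2026) computed the rates and bursts of erasures under which modes of a system can be distinguished. To our knowledge, the rates tolerable by optimal supervision have not been determined.

The closest mathematical work concerns weighted automata. Their exact comparison is undecidable (Krob, 1994), but approximate comparison is possible (Colcombet and Daviaud, 2016; Daviaud et al., 2017). These results optimize over words, whereas a supervisor must answer observations as they arrive. With two players and imperfect information, exact mean-payoff problems are undecidable (Degorre et al., 2010). Akian et al. (2025) approximate the growth rates of two-player matrix products under a strict positivity assumption. We make no structural assumption on the finite plant.

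We obtain three results, for deterministic supervisors and rates measured per control decision.

1. For each precision $\theta$ there is a computable burst size $b_0$ such that tolerating bursts $b_0$ at rates $\delta+\theta\mathbf 1$ implies tolerating every burst size $b$ at rates $\delta$. Marked states can then be kept within $O(b)$ control decisions (Theorem 1).
2. There is a computable $\delta_0>0$ such that, if any vector of positive rates is tolerable, then so is $\delta_0\mathbf 1$. Hence the existence of such a vector is decidable (Theorem 2 and Corollary 1).
3. Exact comparison of the capacity with $1$ is undecidable, even with one vulnerable actuator (Theorem 3).

The first two results rest on constructions that stretch and compress an arbitrary strategy in time.

Sections 2 and 3 set up the model, and Section 4 treats a fixed burst size. Section 5 states the two constructions, and Section 6 the main theorems. Section 7 gives an example and Section 8 concludes. The longer proofs are in the appendices.

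## 2 Types of attacks

Let $E$ be the event set, with controllable events $E_c$, uncontrollable events $E_{uc}$ and observable events $E_o\neq\emptyset$. Following Carvalho et al. (2018), the attacker has three kinds of action.

- **AE:** it lets an event of $E_{AE}\subseteq E_c$ occur although the supervisor has disabled it.
- **SE:** it hides an occurrence of an event of $E_{SE}\subseteq E_o$.
- **SI:** it reports an event of $E_{SI}\subseteq E_o$ that did not occur.

These actions may be mixed freely. Actuator disablement creates no new runs, so it affects none of the properties below.

Each pair consisting of a kind of action and a vulnerable event is assigned to one of $d\ge1$ *channels*. There may be one channel in total, one per kind of attack, or one per device.

## 3 Mathematical framework

The plant is a deterministic finite automaton $G=(X,E,f,x_0,X_m)$ with marked states $X_m$ and unsafe states $X_f$. A control pattern is a set $\gamma$ with $E_{uc}\subseteq\gamma\subseteq E$. A supervisor $S$ assigns a pattern to every string $w\in E_o^*$ of reports. It therefore includes any detection module and any response to detection.

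A *run* is a finite sequence of steps between configurations $(x,w)$, starting from $(x_0,\varepsilon)$. There are two kinds of step.

1. An event $e$ with $f(x,e)$ defined occurs. This requires $e\in S(w)$ or an AE action. If $e$ is observable, it is appended to $w$ unless an SE action hides it.
2. An SI action appends an event to $w$ and leaves $x$ unchanged.

Each report closes a *round* and triggers a new control decision. The steps after the last report form a final, possibly empty round. The *cost* $c_i\in\mathbb N^d$ of round $i$ counts its attack actions by channel.

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the $\ell_1$ norm. For $b\in\mathbb N$ and $\delta\in\mathbb R_{\ge0}^d$, a run is *$(b,\delta)$-admissible* if

$$c_s+\dots+c_t\le b\mathbf 1+(t-s+1)\delta\qquad\text{for all rounds }s\le t. \tag{1}$$

We consider two service levels. At the *fail-safe* level, the attack-free runs are *served*. At the *fail-operational* level, all admissible runs are served. One level is fixed throughout, and the theorems hold for both.

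**Definition 1 (Resilience).** A supervisor is *$(b,\delta)$-resilient* if no admissible run ends in $X_f$, and every served run has an attack-free continuation ending in $X_m$. Its *delay* is at most $K$ if these continuations can be chosen with at most $K$ reports.

**Definition 2 (Capacity region).** The capacity region is

$$\mathcal R=\{\delta\in\mathbb R_{\ge0}^d:\ \text{for every }b\text{ some supervisor is }(b,\delta)\text{-resilient}\}.$$

For $d=1$, the *capacity* is $\sup(\mathcal R\cup\{0\})$.

The region is downward closed. The supervisor is allowed to depend on $b$, since one that works for all $b$ already resists the all-out attacker.

**Remark 1.** At the fail-safe level, the defense of Carvalho et al. (2018) loses nothing. Replace $S(w)$ by $E_{uc}$ whenever no attack-free run reports $w$. The attack-free runs do not change. Every run under the new supervisor is a run under $S$ with no larger costs. Resilience is therefore preserved.

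## 4 Attacks with a fixed burst size

We first express resilience as a game. Let $Y=(X\times\{0,1\})\cup\{\dagger\}$ and $y_0=(x_0,0)$. The bit records whether an attack action has occurred, and $\dagger$ denotes failure. A state $(x,i)$ is served if $i=0$ or the level is fail-operational.

A *guide* for a pattern $\gamma$ is a partial map $\pi$ on $X$ whose values are of two kinds.

- If $\pi(x)=\mathrm{done}$, then some string of unobservable events of $\gamma$ leads from $x$ to $X_m$.
- If $\pi(x)=(e,x')$, then some attack-free round under $\gamma$ leads from $x$ to $x'$ and reports $e$.

Let $\Sigma$ consist of the triples $(\gamma,\pi,e)$, where $\pi$ is a guide for $\gamma$ and $e\in E_o$. Such a letter has the following edges on $Y$.

- $y\to y'$ with cost $c$, if a round under $\gamma$ of cost $c$ leads from $y$ to $y'$ and reports $e$.
- $y\to\dagger$ with cost $c$, if a possibly empty sequence of steps under $\gamma$, with cost $c$ and no report, leads from $y$ to a failing state. A state $(x,i)$ is failing if $x\in X_f$, or if it is served and $\pi(x)$ is undefined.
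- $\dagger\to\dagger$ with cost $0$.

Deleting a cycle that contains no report cannot increase a cost. We therefore use only step sequences without such cycles. Every edge then has $\|c\|\le\kappa:=4|X|$. A path along a word is admissible if its edge costs satisfy (1).

A *move* is a set $\{(\gamma,\pi)\}\times E_o$. A *strategy* $\sigma$ assigns a move to each word. A *$\sigma$-history* is a word $a_1a_2\cdots$ with $a_i\in\sigma(a_1\cdots a_{i-1})$ for all $i$. A *guided path* along consecutive letters $(\gamma_i,\pi_i,e_i)$ is a sequence of plant states with $\pi_i(x_{i-1})=(e_i,x_i)$.

**Proposition 1.** A $(b,\delta)$-resilient supervisor exists if and only if some strategy satisfies the following conditions.

- **(G1)** No history carries a $(b,\delta)$-admissible path from $y_0$ to $\dagger$.
- **(G2)** No infinite history carries an infinite guided path.

Delay at most $K$ corresponds to replacing (G2) by the condition that guided paths have length at most $K$. For rational $\delta$, both existence questions are decidable. When the answer is positive, a finite-state supervisor can be computed.

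*Proof:* See Appendix A.

## 5 Changing the time scale of a strategy

In Sections 5.1 and 5.2, $\Sigma$ is any finite alphabet, and the moves form any nonempty family of nonempty subsets of $\Sigma$.

### 5.1 Token systems

A *token system* consists of a finite set $Q$, a right action $q\mapsto q\cdot u$ of $\Sigma^*$ on $Q$, and a map $\mathrm{init}:\Sigma\to Q$. Reading a letter $a$ moves all existing tokens by $a$ and then launches a new token at $\mathrm{init}(a)$.

Let $\mu(u)$ be the map $q\mapsto q\cdot u$, and let $m$ be the number of these maps. Let $z(u)\in\mathbb N^Q$ count the tokens after $u$ has been read. Writing $z\cdot v$ for the vector obtained by moving the tokens of $z$ by $v$, we have

$$z(uv)=z(u)\cdot v+z(v),\qquad \|z(u)\|=|u|.$$

The map $z\mapsto z\cdot v$ is linear, depends only on $\mu(v)$, and does not increase the norm. Put

$$B_k(u)=\{q\in Q:z(u)(q)\ge k\}.$$

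### 5.2 Stretching and compression

The first construction slows a strategy down by a factor $M$ and approximately multiplies every token count by $M$.

**Proposition 2 (Stretching).** Given a token system and a rational $\theta\in(0,1)$, one can compute integers $C\ge1$ and $R\ge2$ with the following property. For every strategy $\sigma$ and every power $M$ of $R$, there is a strategy $\sigma'$ such that each $\sigma'$-history $u'$ has a $\sigma$-history $u$ with

$$\mu(u)=\mu(u'),\qquad \|z(u')-Mz(u)\|\le\theta|u'|+MC.$$

The second construction speeds a strategy up. Any state that held more than a fraction $\theta$ of the tokens now receives at least $k$ tokens within $Lk$ letters. What matters is that $L$ does not depend on $\theta$ or $k$.

**Proposition 3 (Compression).** Given a token system, one can compute an integer $L$ with the following property. For every $\theta>0$ and every power $k$ of $2$, there is $T\ge1$ such that every strategy $\sigma$ admits a strategy $\sigma'$ as follows. Each $\sigma'$-history of length $Lk$ has a prefix $u'$ for which some $\sigma$-history $u$ satisfies

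$$|u|=T,\qquad \mu(u)=\mu(u'),\qquad \sum_{q\notin B_k(u')}z(u)(q)\le\theta T.$$

*Proofs:* See Appendices B and C.

In both propositions we call $u$ a *partner* of $u'$. The proofs use induction on the ranks of the maps $\mu(u)$, in the spirit of the semigroup inductions of Simon (1990). The additional difficulty is that $\sigma'$ must act without knowing the future letters.

### 5.3 Attack costs as token counts

We return to the alphabet of Section 4. For $\lambda\in[0,1]^d$, let $A_u^\lambda(y,y')$ be the least value of $\langle\lambda,c\rangle$ over the total costs $c$ of paths from $y$ to $y'$ along $u$. It is $\infty$ if there is no such path.

To turn these minima into token counts, we label each letter with the last edges of cheapest paths. This idea comes from Colcombet and Löding (2008) and Bojańczyk (2015).

**Proposition 4.** Let $\Lambda\subset[0,1]^d$ be a finite set of rational vectors. One can construct a finite label set $\Xi$, a token system over $\Sigma\times\Xi$, and a *canonical labeling* of words in which no label depends on later letters, with the following property. Suppose that $u'$ is canonically labeled, $u$ is arbitrarily labeled, and $\mu(u)=\mu(u')$. Then:

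(a) $u$ is empty if and only if $u'$ is empty.

(b) If a guided path leads from $x$ to $x'$ along all of $u'$, then one does along all of $u$.

(c) If $\lambda\in\Lambda$ and $A^\lambda_{u'}(y,y')<\infty$, there is $\varphi\in[0,\kappa]^Q$, integer-valued when $\lambda$ is, such that

$$A^\lambda_{u'}(y,y')=\langle\varphi,z(u')\rangle,\qquad A^\lambda_u(y,y')\le\langle\varphi,z(u)\rangle.$$

*Proof:* See Appendix D.

## 6 Tests for the capacity region

An *instance* consists of a finite plant, its vulnerable events, their assignment to channels, and a service level.

### 6.1 A cutoff for the burst size

**Theorem 1.** Given an instance and a rational $\theta\in(0,1)$, one can compute $b_0$ such that, for every rational $\delta\ge0$,

$$\text{a }(b_0,\delta+\theta\mathbf 1)\text{-resilient supervisor exists}\quad\Longrightarrow\quad\delta\in\mathcal R.$$

When the premise holds, one can also compute a constant $K'$ and, for each $b\ge1$, a finite-state $(b,\delta)$-resilient supervisor with delay at most $K'b$.

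### 6.2 Test of positive capacity

Approximation alone cannot distinguish a zero rate from a very small one. The next theorem excludes very small capacities.

**Theorem 2.** Given an instance, one can compute a rational $\delta_0\in(0,1)$ such that, if $\mathcal R$ contains a vector whose entries are all positive, then $\delta_0\mathbf 1\in\mathcal R$.

*Proofs of Theorems 1 and 2:* See Appendix E.

**Algorithm 1 (Test of positive capacity)**

*Input:* an instance. *Output:* true or false.

1. Compute $\delta_0$ as in Theorem 2.
2. Compute $b_0$ as in Theorem 1, with $\theta=\delta_0/2$.
3. Using Proposition 1, return whether a $(b_0,\delta_0\mathbf 1)$-resilient supervisor exists.

**Corollary 1.** For every instance, the following hold.

(a) Algorithm 1 decides whether $\mathcal R$ contains a vector whose entries are all positive.

(b) Given rational $\delta\ge0$ and $\theta\in(0,1)$, one can correctly report either that $\delta\in\mathcal R$ or that $\delta+\theta\mathbf 1\notin\mathcal R$.

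(c) For $d=1$, one can decide whether the capacity is zero, positive and finite, or infinite. In the second case it can be computed to any relative error.

*Proof:* If Algorithm 1 returns true, then $(\delta_0/2)\mathbf 1\in\mathcal R$ by Theorem 1. Otherwise $\delta_0\mathbf 1\notin\mathcal R$, and Theorem 2 excludes every positive vector. This proves (a).

For (b), apply Proposition 1 to $(b_0,\delta+\theta\mathbf 1)$.

For (c), every path is $(0,\kappa)$-admissible. The capacity is therefore infinite if a $(0,\kappa)$-resilient supervisor exists, and at most $\kappa$ otherwise. A positive finite capacity lies in $[\delta_0,\kappa]$, and (b) locates it on any sufficiently fine grid. ∎

### 6.3 Discussion

The tolerance in Corollary 1(c) cannot be replaced by exact comparison.

**Theorem 3.** At either service level, it is undecidable whether the capacity exceeds $1$. This holds already with one channel, one vulnerable actuator event and no vulnerable sensor.

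*Proof:* See Appendix F.

Thus comparison with $0$ is decidable, while comparison with $1$ is not.

The bounds produced by the proofs are very large, and we make no claim that they are optimal. The results concern worst-case safety under deterministic supervision. They do not address randomized supervisors that accept a small probability of damage.

## 7 Traffic control system example

One vehicle occupies a road section and a second waits at a light. The supervisor can poll a detector before letting the second vehicle go. The initial state is $o$ (occupied), $v$ means vacant, $x_m$ is marked, and $x_f$ is a collision.

| Event | Transitions | Controllable | Observable | Attack |
|---|---|---|---|---|
| leave | $o\to v$ | no | no | none |
| poll | $o\to o_1,\ v\to v_1$ | yes | yes | none |
| busy | $o_1\to o$ | no | yes | SE |
| shunt | $o_1\to o_2$ | yes | no | AE |
| free | $v_1\to v,\ o_2\to o$ | no | yes | SI |
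| go | $v\to x_m,\ o\to x_f$ | yes | yes | none |

The shunt is a maintenance bypass of the detector. With one channel per kind of attack, the fail-safe capacity region is

$$\mathcal R=\{\delta:\ \delta_{AE}+\min(\delta_{SE},\delta_{SI})<1/2\}.$$

To achieve these rates, enable *go* when the reports end with $j$ consecutive pairs *poll free*, and enable *poll* otherwise. Disable all other controllable events. This supervisor is nonblocking in the absence of attacks.

In a run that ends in a collision, each of these $j$ polls requires either a forced shunt, or both an erasure and an insertion. These actions fall within $2j$ rounds, so admissibility gives

$$j\le2b+2j\bigl(\delta_{AE}+\min(\delta_{SE},\delta_{SI})\bigr).$$

For rates in the stated region, this fails once $j$ is large enough.

Conversely, any resilient supervisor allows an attack-free run to $x_m$. The attacker reproduces its reports while the first vehicle stays in the section. It forges an evenly spread fraction $\min(1,2\delta_{AE})$ of the required answers by the shunt, and the others by erasure and insertion. Outside the stated region, this run is admissible with $b=2$.

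The all-out attacker thus defeats every nonblocking supervisor, although positive rates are tolerable. The region is not convex: in the order $(\delta_{AE},\delta_{SE},\delta_{SI})$, it contains $(0,1,0)$ and $(0,0,1)$ but not their midpoint.

## 8 Conclusion

For finite plants and deterministic supervisors, one can decide whether combined attacks are tolerable at some positive rate per control decision, whatever their burst size. The tolerable rates can be approximated to any precision, but cannot in general be compared exactly with a threshold. These conclusions hold both for a shutdown response and when marked states must remain reachable after an attack.

The complexity of the positivity test, the true size of the burst cutoff, and the value of randomization remain open.

## A Proof of Proposition 1

Let $S$ be resilient. Define the *distance* of $(x,w)$ as the least number of reports in an attack-free continuation to $X_m$. Define $\pi_w(x)$ when this distance is finite, or at most $K$ if a delay bound is given. Let it be done at distance zero, and otherwise let it follow the first round of a shortest continuation.

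Play $(S(w),\pi_w)$ after the reports $w$. Resilience gives (G1). Distances decrease along guided paths, which gives (G2) and the bound $K$.

Conversely, a strategy determines one history for each string of reports, and hence a supervisor. By (G1), no admissible run ends in $X_f$, and the guide is defined at the end of every served run. Following the guide for one round extends a served run to a served run. By (G2), this process reaches done. Under the stronger condition it does so within $K$ rounds.

For decidability, start from $\ell=0$ and update $\ell\leftarrow\max(0,\ell+c_i-\delta)$ componentwise. Condition (1) holds exactly when $\ell\le b\mathbf 1$ throughout. For rational $\delta$, only finitely many such vectors occur. All the conditions on histories are therefore $\omega$-regular. In games with such conditions, the winner is decidable and a finite-memory winning strategy is computable (Büchi and Landweber, 1969). ∎

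## B Proof of Proposition 2

Put $\mathrm{Im}(u)=Q\cdot u$, and call $|\mathrm{Im}(u)|$ the *rank* of $u$. The rank of a word is at most that of each of its factors. Let $W_r$ be the set of words whose nonempty proper prefixes all have rank at least $r$. Thus $W_1=\Sigma^*$, and $W_{|Q|+1}$ consists of the words of length at most one.

We use the following fact.

**(S)** If $x$ has rank at most $r$ and $hx$ has rank at least $r$, then $\mathrm{Im}(hx)=\mathrm{Im}(x)$. This set contains every token of $hx$ launched before $x$.

Indeed, $\mathrm{Im}(hx)\subseteq\mathrm{Im}(x)$, and those tokens have been moved by $x$.

A word $v$ *continues* a $\sigma$-history $h$ if $hv$ is a $\sigma$-history. The continuations of $h$ are the histories of the strategy $\sigma_h(v)=\sigma(hv)$.

We prove the proposition for histories $u'\in W_r$ by downward induction on $r$. For $r=|Q|+1$, take $\sigma'=\sigma$, $u=u'$, $C=1$ and $R=2$.

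Let $r\le|Q|$. Fix $\eta\le\theta/34$ with $1/\eta$ an integer. Let $C_1,R_1$ be the constants for $r+1$ and precision $\eta$. Put

$$J=2^{m(2|Q|/\eta+1)^{|Q|}},\qquad R=R_1^{J!}.$$

For $D\in\mathbb N$, put

$$N=(C_1+D)/\eta,\qquad s_j=NR_1^j/\eta\quad(0\le j\le J),\qquad F(D)=D+2s_J.$$

Let $D_0=0$, $D_{i+1}=F(D_i)$ and $F^*=D_m$. Fix $\sigma$ and a power $M$ of $R$.

**Step 1: short continuations.** For a $\sigma$-history $h$, consider the sets

$$\{\mu(v):v\text{ continues }h,\ |v|\le D_i\},\qquad 0\le i\le m.$$

They are nonempty, increase with $i$, and have at most $m$ elements. Two consecutive sets coincide. Hence some $D(h)=D_i$ with $i<m$ has the following property.

**(B1)** Every continuation of $h$ of length at most $F(D(h))$ has the same map $\mu$ as a continuation of length at most $D(h)$.

**Step 2: two similar scales.** Fix $h$ and a continuation $p$ with $|p|\le D=D(h)$. For $0\le j\le J$, put

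$$Z_j=\Bigl\{\Bigl(\mu(v),\Bigl\lfloor\frac{|Q|\,z(v)}{\eta s_j}\Bigr\rfloor\Bigr):v\text{ continues }hp,\ |v|\le2s_j\Bigr\}.$$

There are at most $J$ possible sets, so $Z_i=Z_j$ for some $i<j$. Put $s=s_i$ and $\rho=R_1^{j-i}$. Then $M$ is a power of $\rho$. Every continuation $v$ of $hp$ with $|v|\le2\rho s$ has a counterpart $\bar v$, also continuing $hp$, with

$$|\bar v|\le2s,\qquad\mu(\bar v)=\mu(v),\qquad\|z(v)-\rho z(\bar v)\|\le\eta\rho s. \tag{B2}$$

**Step 3: one block.** While playing a word $v'$, we maintain a weight $\omega$ and a *shadow* $v$. The shadow continues $hp$ and satisfies $\mu(v)=\mu(v')$.

For the first $s$ letters, follow $\sigma_{hp}$, with $v=v'$ and $\omega=1$. Then repeat the following phase, which begins when $|v'|=\omega s$.

1. If $\omega=M$, end the block and call it *full*.
2. Otherwise play *slices* of $\omega N$ letters until $|v'|=\omega\rho s$. In each slice, use the strategy given by induction for $\sigma_{hpv}$ and the factor $\omega$. Append the partner of the slice to $v$.
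3. As soon as a nonempty initial part of a slice, possibly the whole slice, has rank at most $r$, stop the slice there and append its partner. End the block and call it *short*.
4. If the phase finishes without ending the block, replace $v$ by $\bar v$ and $\omega$ by $\rho\omega$.

Every played part of a slice belongs to $W_{r+1}$, so it has a partner. In the middle of a slice, the shadow is understood to include that partner.

We claim that, throughout the block,

$$\|z(v')-\omega z(v)\|\le5\eta|v'|,\qquad |v|\le2\rho s. \tag{B3}$$

A slice adds at most $\eta\omega N+\omega C_1\le2\eta\omega N$ to the error. Since $\omega N\le\eta|v'|$, the slices, including an incomplete last one, contribute at most $3\eta|v'|$. By (B2), a replacement at time $t$ adds at most $\eta t$. Replacement times grow by a factor $\rho\ge2$, so together they contribute at most $2\eta|v'|$.

The first inequality gives $\omega|v|\le2|v'|\le2\omega\rho s$. This proves the second inequality and justifies the next use of (B2). Note also that $|v'|\le Ms$ and $|pv|\le F(D)\le F^*$.

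Suppose that a short block $v'$ follows a played word $h'$, and that $h'v'$ has rank at least $r$. Let $\zeta$ be the restriction of $z(v)$ to $\mathrm{Im}(h'v')$. By (S), only tokens of the last slice can lie outside this image. There are at most $\eta|v'|$ of them.

By (B3), both $\|z(v')-\omega\zeta\|$ and $\omega\|z(v)-\zeta\|$ are then at most $6\eta|v'|$. Also $\omega D\le\eta|v'|$. Therefore

$$\|z(v')-\omega\zeta\|\le6\eta|v'|,\qquad \tfrac12|v'|\le\omega\|\zeta\|\le2|v'|,\qquad \|z(v)-\zeta\|+D\le14\eta\|\zeta\|. \tag{B4}$$

**Step 4: chaining blocks.** Between blocks, let $h'$ be the word played so far. We keep three objects, all initially empty:

- a $\sigma$-history $h$;
- a continuation $p$ of $h$, with $|p|\le D(h)$ and $\mu(hp)=\mu(h')$;
- a multiset $\mathcal V$ of vectors in $\mathbb N^Q$ that are supported on $\mathrm{Im}(h')$, have norm at most $F^*$, and have multiplicity less than $M$.

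Define the error $\Delta$ by

$$z(h')=Mz(h)\cdot p+\sum_{\zeta\in\mathcal V}\zeta+\Delta.$$

Play a block $v'$ with shadow $v$. If $h'v'$ has rank less than $r$, later play is irrelevant and may be arbitrary.

Otherwise, move every vector of $\mathcal V$ by $v$. Vectors enter $\mathcal V$ only after short blocks. So if $\mathcal V$ is nonempty, both $h'$ and $h'v'$ have rank exactly $r$. Then $v$ is injective on $\mathrm{Im}(h')$, and multiplicities are preserved.

To *commit* means to replace $(h,p)$ by $(hpv,\varepsilon)$. There are two cases.

*The block is full.* Commit. The error grows by at most $5\eta|v'|+MD\le6\eta|v'|$.

*The block is short.* Add $\omega$ copies of $\zeta$ to $\mathcal V$. This contributes error at most $6\eta|v'|$.

- If the multiplicity of $\zeta$ is still below $M$, keep $h$. Using (B1), replace $p$ by a continuation of length at most $D(h)$ whose map is $\mu(pv)$.
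- Otherwise remove $M$ copies of $\zeta$ and commit. By (B4), the additional error is at most $M(\|z(v)-\zeta\|+D)\le14\eta M\|\zeta\|$.

The total norm removed from $\mathcal V$ is at most the total norm inserted, which is at most $2|h'|$ by (B4). Hence, between blocks,

$$\|\Delta\|\le(6+28)\eta|h'|\le\theta|h'|.$$

Finally, write a nonempty history $u'\in W_r$ as $h'v'$, where $v'$ is the nonempty played part of its last block. Put $u=hpv$. Then $\mu(u)=\mu(u')$, and

$$\|z(u')-Mz(u)\|\le\|\Delta\|+\sum_{\zeta\in\mathcal V}\|\zeta\|+|v'|+M|pv|\le\theta|u'|+MC,$$

where $C=F^*(F^*+1)^{|Q|}+2F^*$. The empty word is its own partner. ∎

## C Proof of Proposition 3

We prove a dual statement and apply it to the opponent. We keep the notation $W_r$ and fact (S) from Appendix B.

Let $\mathrm{miss}_k(u',u)$ be the number of tokens of $u'$ outside $B_k(u)$. Since $B_k(uv)\supseteq(B_k(u)\cdot v)\cup B_k(v)$, the equality $\mu(v)=\mu(v')$ implies

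$$\mathrm{miss}_k(u'v',uv)\le\mathrm{miss}_k(u',u)+\mathrm{miss}_k(v',v). \tag{C1}$$

Call $(\mu(u),B_k(u))$ the *$k$-class* of $u$. There are at most $n=m2^{|Q|}$ classes. Put

$$L_r=(18n^3|Q|)^{|Q|+1-r}.$$

**Lemma.** Let $1\le r\le|Q|+1$, let $\theta>0$, and let $k$ be a power of $2$. There is a constant $C$ with the following property. For every family of moves and every strategy $\sigma$, there is a strategy $\sigma'$ such that each $\sigma'$-history $u'\in W_r$ has a $\sigma$-history $u$ with

$$\mu(u)=\mu(u'),\qquad|u|\le L_rk,\qquad\mathrm{miss}_k(u',u)\le\theta|u'|+C.$$

*Proof:* For $r=|Q|+1$, take $\sigma'=\sigma$, $u=u'$ and $C=1$.

Let $r\le|Q|$, and write $L'=L_{r+1}$ and $k=2^\ell$. Fix $\eta\le\min(1/2,\theta/(n+4))$ with $1/\eta$ an integer. Choose an integer $N\ge1$ such that $\eta N$ bounds the constants given by induction for precision $\eta$ and the thresholds $1,2,\dots,2^\ell$. Put $t_0=0$ and $t_j=N/\eta^j$ for $j\ge1$.

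**Step 1: one block.** A block starts from a given $\sigma$-history and has phases $j=0,\dots,\ell$. Phase $j$ runs from time $t_j$ to time $t_{j+1}$. As before, we maintain a shadow that continues the given history and has the same map as the played word.

Phase $0$ consists of single letters. Each is played according to $\sigma$ after the current shadow, and is appended to the shadow.

Phase $j\ge1$ consists of slices of $N$ letters. Each is played by the induction hypothesis with threshold $2^j$, applied to the residual of $\sigma$ after the current shadow. Its partner is appended to the shadow. As soon as a nonempty initial part of a slice has rank at most $r$, the slice and the block end, and the block is *short*. Otherwise the block ends at time $t_{\ell+1}$ and is *full*.

After each letter of phase $0$ and each slice of phase $j\ge1$, consider the part of the shadow added during the current phase. If its $2^j$-class occurred at an earlier boundary in this phase, replace that part by the earlier one. This changes neither its map nor its set $B_{2^j}$.

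At most $n$ classes occur. Each new class is obtained by extending an earlier part by at most $L'2^j$ letters. Thus phase $j$ contributes at most $nL'2^j$ letters to the shadow at any time.

If a block $v'$ with shadow $v$ ends in phase $j$, it follows that

$$t_j\le|v'|\le t_{j+1},\qquad|v|\le nL'2^{j+1}. \tag{C2}$$

At the threshold of its own phase, each slice misses at most $2\eta N$ tokens, and phase $0$ misses none. There are at most $|v'|/N$ slices, because $t_1\ge N$. Now (C1) gives two conclusions.

- In a full block, all but $3\eta|v'|$ tokens lie in $B_k(v)$. Here we disregard the $t_\ell\le\eta|v'|$ tokens launched before phase $\ell$.
- In a short block ending in phase $j$, all but $3\eta|v'|$ tokens lie in $B_{2^{j-1}}(v)$. Here we disregard the $t_{j-1}\le\eta|v'|$ tokens launched before phase $j-1$.

**Step 2: chaining blocks.** Put $H=16n^2L'$, and define

$$g(u)=\sum_{q\in\mathrm{Im}(u)}\min(z(u)(q),k),\qquad\Psi(u)=Hg(u)-|u|.$$

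For each $k$-class $\chi$ containing a $\sigma$-history, choose such a history $u_\chi$ that maximizes $\Psi$. It exists because $\Psi$ is integer-valued and bounded above.

Start in the class of the empty word. In class $\chi$, play a block from $u_\chi$. If its shadow is $v$, pass to the class $\chi'$ of $u_\chi v$. This defines $\sigma'$. The current class always has the same map as the played word. Moreover,

$$\Psi(u_{\chi'})\ge\Psi(u_\chi)+H\bigl(g(u_\chi v)-g(u_\chi)\bigr)-|v|. \tag{C3}$$

Maximality also gives $|u_{\chi'}|\le|u_\chi|+|v|+H|Q|k$. The initial representative has length at most $H|Q|k$. Every visited class is reached from the initial one by at most $n-1$ of the transitions that occurred. Hence, also in the middle of a block,

$$|u_\chi v|\le n(2nL'+H|Q|)k\le L_rk.$$

For a nonempty history $u'\in W_r$, we take $u=u_\chi v$, where $v$ is the shadow of the nonempty played part of its last block. The empty word is its own partner.

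**Step 3: counting missed tokens.** Call a played token *covered* if it lies in the set $B_k$ of the current class. A covered token stays covered, and finally lies in $B_k(u)$.

Consider the blocks before the last one. At the end of each, the played word has rank at least $r$. Call such a block *bad* if it is short, ends in phase $j$, and some state

$$q\in B_{2^{j-1}}(v)\cap\mathrm{Im}(u_\chi v)$$

lies outside $B_k(u_\chi v)$. By Step 1 and (S), a block $v'$ that is not bad has at most $3\eta|v'|+N\le4\eta|v'|$ uncovered tokens at its end.

It remains to bound the total length of the bad blocks. The blocks form a walk on the classes. As in Ehrenfeucht and Mycielski (1979), decompose this walk into simple cycles and one simple path.

Rank cannot increase along the walk, so it is constant on each cycle. On a cycle, each shadow $v$ therefore maps $\mathrm{Im}(u_\chi)$ bijectively onto $\mathrm{Im}(u_\chi v)$. The gain $g(u_\chi v)-g(u_\chi)$ is thus nonnegative. For a bad block ending in phase $j$, the gain is at least $2^{j-1}$, because the count at $q$ does not reach the cap $k$.

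Let $j^*$ be the largest final phase among the blocks of this cycle. Summing (C3) around the cycle and using (C2), we obtain

$$H2^{j-1}\le n\cdot nL'2^{j^*+1}.$$

Hence $j^*\ge j+2$. The bad block has length at most $t_{j+1}\le\eta t_{j^*}$, which is at most $\eta$ times the played length of the cycle. A cycle has at most $n$ blocks. So the bad blocks on all cycles have total length at most $n\eta|u'|$.

The simple path and the last block together contain at most $nt_{\ell+1}$ letters. Therefore

$$\mathrm{miss}_k(u',u)\le(n+4)\eta|u'|+nt_{\ell+1}.$$

This proves the lemma, with $C=nt_{\ell+1}$. ∎

**Proof of the proposition.** Put $L=L_1$. Let $C$ be given by the lemma for $r=1$, precision $\theta/2$ and threshold $k$. Choose an integer $T\ge\max(1,2C/\theta)$, and fix $\sigma$.

Call $u'$ a *target* if some $\sigma$-history $u$ of length $T$ has $\mu(u)=\mu(u')$ and $\mathrm{miss}_k(u,u')\le\theta T$. By backward induction, call a word $v$ of length at most $Lk$ *good* if it is a target, or if $|v|<Lk$ and some move consists only of letters $a$ for which $va$ is good. If the empty word is good, playing these moves gives $\sigma'$.

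Suppose that it is not good. For words $v$ shorter than $Lk$ that are not good, put

$$\tau(v)=\{a:va\text{ is not good}\}.$$

Elsewhere put $\tau(v)=\Sigma$. Then $\tau$ is a strategy for the dual family, which consists of the sets meeting every original move. No $\tau$-history of length at most $Lk$ is a target.

Apply the lemma to $\tau$, obtaining $\tau'$. Every move of $\tau'$ meets every move of $\sigma$. Some word $u$ of length $T$ is therefore a history of both. The lemma gives a $\tau$-history $u'$ with

$$|u'|\le Lk,\qquad\mu(u')=\mu(u),\qquad\mathrm{miss}_k(u,u')\le\theta T/2+C\le\theta T.$$

Thus $u'$ is a target, a contradiction. ∎

## D Proof of Proposition 4

Add an index $*$ to $\Lambda$ to represent guided paths. For $a=(\gamma,\pi,e)$, let $A_a^*((x,0),(x',0))=0$ if $\pi(x)=(e,x')$, and let all other entries be $\infty$. For every index $\lambda$, the matrix $A_u^\lambda$ is the min-plus product of the matrices of the letters of $u$.

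Put $I=(\Lambda\cup\{*\})\times Y\times Y$ and $\Xi=Y^I$. A labeled letter $\tilde a=(a,\xi)$ defines a partial map on $I$ by

$$\beta_{\tilde a}(\lambda,y,y')=(\lambda,y,y''),\qquad y''=\xi(\lambda,y,y').$$

This is defined when $A_a^\lambda(y'',y')<\infty$. We call that number the *weight* of $\tilde a$ at $(\lambda,y,y')$. For $u=\tilde a_1\cdots\tilde a_t$, put $\beta_u=\beta_{\tilde a_1}\circ\cdots\circ\beta_{\tilde a_t}$. This map follows the labels backward through $u$.

The token states are the pairs $(\tilde a,\psi)$, where $\psi$ is a partial map on $I$. Define

$$\mathrm{init}(\tilde a)=(\tilde a,\mathrm{id}),\qquad(\tilde a,\psi)\cdot\tilde a'=(\tilde a,\psi\circ\beta_{\tilde a'}).$$

Then $\mu(u)$ determines $\beta_u$. Add one further state, which each letter $\tilde a$ sends to $\mathrm{init}(\tilde a)$. It lies in $\mathrm{Im}(u)$ only when $u$ is empty. This gives (a).

For $\nu=(\lambda,y,y')$, let $\varphi(\tilde a,\psi)$ be the weight of $\tilde a$ at $\psi(\nu)$. Let $\varphi$ be zero wherever this is undefined. If $\beta_u(\nu)=(\lambda,y,y)$, the labels trace a path from $y$ to $y'$ along $u$, and its weight is $\langle\varphi,z(u)\rangle$.

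In the canonical labeling, let $\xi(\lambda,y,y')$ at position $i$ be the penultimate state of a cheapest path from $y$ to $y'$ along the first $i$ letters, when one exists. By induction on the length, if $A_{u'}^\lambda(y,y')$ is finite, then the canonical labels trace a cheapest path and $\beta_{u'}(\nu)=(\lambda,y,y)$.

Since $\beta_u=\beta_{u'}$, this proves (c). The case $\lambda=*$ proves (b). ∎

## E Proofs of Theorems 1 and 2

Both proofs transform a strategy $\sigma$ for the game of Section 4, one *window* at a time. Regard $\sigma$ as a strategy on labeled letters that ignores labels and allows all of them.

Suppose that the completed windows $u'_1,\dots,u'_i$ have partners $u_1,\dots,u_i$. For the next window, apply Proposition 2 or 3 to $\sigma_{u_1\cdots u_i}$. Label the played letters canonically, starting afresh in each window. This gives a strategy $\sigma'$ on unlabeled words, and $u_1u_2\cdots$ is a $\sigma$-history.

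By Proposition 4(a,b), a guided path crossing $j$ complete windows yields a guided path of length at least $j$ along a $\sigma$-history. An infinite guided path yields an infinite one. Hence $\sigma'$ inherits (G2).

It remains to check (G1). A path to $\dagger$ can be extended at no cost to the end of a window, so we consider only complete windows.

### E.1 Proof of Theorem 1

Put $\eta=\theta/(16\kappa)$. Let $\Lambda$ be a finite set of rational probability vectors that approximates every probability vector within $\eta$ in each coordinate. Apply Proposition 4, and then Proposition 2 with precision $\eta$. Put

$$N=\lceil C/\eta\rceil,\qquad B=3d\kappa N/\eta,\qquad b_0=\lceil4\kappa N+B+1\rceil.$$

Suppose that a $(b_0,\delta+\theta\mathbf 1)$-resilient supervisor exists. By Proposition 1, we can compute a finite-state one. Its delay is at most $K$, the product of $|X|$ and its number of states. Let $\sigma$ be a corresponding strategy whose guided paths have length at most $K$.

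Given $b\ge1$, let $M$ be the least power of $R$ with $M\ge b$. Use windows of length $MN$. Proposition 2 gives $\|z(u_i')-Mz(u_i)\|\le2\eta MN$. Together with Proposition 4(c), this yields

$$\bigl||u_i|-N\bigr|\le2\eta N,\qquad A_{u_i}^\lambda\le A_{u_i'}^\lambda/M+2\eta\kappa N\quad\text{entrywise, for }\lambda\in\Lambda. \tag{E1}$$

Suppose that a $(b,\delta)$-admissible path along a $\sigma'$-history leads to $\dagger$. Let $y_i$ be its state after window $i$, and let $c_i'$ be its total cost in that window.

For any probability vector $p$, there is a path from $y_{i-1}$ to $y_i$ along $u_i$ whose total cost $c_i$ satisfies

$$\langle p,c_i-c_i'/M\rangle\le5\eta\kappa N. \tag{E2}$$

To see this, take a cheapest path for a vector $\lambda\in\Lambda$ within $\eta$ of $p$. Then use (E1), together with $\|c_i\|\le2\kappa N$ and $\|c_i'/M\|\le\kappa N$.

We must respect all channels at once. For this we use the max-weight rule of Tassiulas and Ephremides (1992). Put

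$$\Delta_i=c_i-c_i'/M-6\eta\kappa N\mathbf 1,\qquad\ell_0=0,\qquad\ell_i=\max(0,\ell_{i-1}+\Delta_i).$$

In (E2), choose $p$ proportional to $\ell_{i-1}$, or arbitrarily if $\ell_{i-1}=0$. Every entry of $\Delta_i$ has absolute value at most $2\kappa N$. Hence

$$\|\ell_i\|_2^2\le\|\ell_{i-1}\|_2^2-2\eta\kappa N\|\ell_{i-1}\|+4d\kappa^2N^2.$$

The Euclidean norm cannot increase in a step that starts with it at least $2d\kappa N/\eta$. In any step it increases by at most $2\sqrt d\,\kappa N$. Thus $\|\ell_i\|_2\le B$ for all $i$. Consequently,

$$\Delta_s+\dots+\Delta_t\le\ell_t\le B\mathbf 1\qquad(s\le t).$$

Concatenate the chosen paths. The result leads from $y_0$ to $\dagger$ along a $\sigma$-history.

Consider $t$ consecutive rounds of this path. They consist of $k$ complete windows and at most two partial ones, with $k(1-2\eta)N\le t$. Their cost on channel $j$ is at most

$$4\kappa N+B+\frac{b+\delta_jkMN}{M}+6\eta\kappa Nk\ \le\ b_0+\frac{\delta_j+6\eta\kappa}{1-2\eta}\,t.$$

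If $\delta_j\le\kappa$, this is at most $b_0+(\delta_j+16\eta\kappa)t=b_0+(\delta_j+\theta)t$. If $\delta_j>\kappa$, the same bound holds because each edge costs at most $\kappa$.

The path is therefore $(b_0,\delta+\theta\mathbf 1)$-admissible, contradicting (G1) for $\sigma$. So $\sigma'$ satisfies (G1) for $(b,\delta)$.

The guided paths of $\sigma'$ have length at most $(K+2)MN\le(K+2)RNb$. Proposition 1 now gives the required supervisors, with $K'=(K+2)RN$. ∎

### E.2 Proof of Theorem 2

Apply Proposition 4 with $\Lambda=\{\mathbf 1\}$. Let $L$ be given by Proposition 3, and put

$$\delta_0=\frac1{2dL}.$$

Suppose that $\mathcal R$ contains a positive vector. By downward closure, $\alpha\mathbf 1\in\mathcal R$ for some $\alpha>0$.

Given $b$, choose a power $k$ of $2$ with $k>2db$. Let $T$ be given by Proposition 3 for $k$ and $\theta=\alpha/\kappa$. Since $T$ does not depend on the strategy, we may now choose $\sigma$ satisfying (G1) and (G2) for $(\lceil2\alpha T\rceil,\alpha\mathbf 1)$.

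End each window of $\sigma'$ at the first prefix that has a partner as in Proposition 3. The windows have length at most $Lk$. They are nonempty by Proposition 4(a).

Suppose that a $(b,\delta_0\mathbf 1)$-admissible path along a $\sigma'$-history leads to $\dagger$. Let $y_i$ be its state after window $i$. Its cost in each window, summed over all channels, is at most

$$d(b+\delta_0Lk)=db+k/2<k.$$

Proposition 4(c), applied to $y_{i-1}$ and $y_i$, gives an integer-valued $\varphi$ with $\langle\varphi,z(u_i')\rangle<k$. So $\varphi$ vanishes on $B_k(u_i')$. At most $\theta T$ tokens of $u_i$ lie outside this set. Hence

$$A^{\mathbf 1}_{u_i}(y_{i-1},y_i)\le\langle\varphi,z(u_i)\rangle\le\kappa\theta T=\alpha T.$$

We obtain a path to $\dagger$ along $u_1u_2\cdots$ that costs at most $\alpha T$ in each window of length $T$. Any $t$ consecutive rounds meet at most $t/T+2$ windows. The path is therefore $(\lceil2\alpha T\rceil,\alpha\mathbf 1)$-admissible, a contradiction.

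Thus $\sigma'$ satisfies (G1) for $(b,\delta_0\mathbf 1)$. Since $b$ was arbitrary, $\delta_0\mathbf 1\in\mathcal R$. ∎

## F Proof of Theorem 3

Consider a finite nondeterministic automaton over an alphabet $\Omega$, with transition weights in $\{0,1,2\}$. Let $F(w)$ be the least weight of a path labeled $w$ between any two states, or $\infty$ if there is none. It is undecidable whether

$$F(w)\le|w|\qquad\text{for all }w\in\Omega^+. \tag{F1}$$

This is Theorem 2 of Daviaud et al. (2017, arXiv version), which refines Krob (1994), after replacing each of their weights $c\in\{-1,0,1\}$ by $1-c$.

We build a plant whose capacity exceeds $1$ exactly when (F1) fails.

The letters of $\Omega$, a separator $\#$ and an event *end* are controllable and observable. An event *start* is uncontrollable and observable. The only vulnerable event, $\alpha$, is controllable, unobservable and subject to AE attacks.

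The *normal part* has the following transitions, for all $a\in\Omega$:

$$x_0\xrightarrow{start}x_1,\quad x_1\xrightarrow{a}x_2,\quad x_2\xrightarrow{a}x_2,\quad x_2\xrightarrow{\#}x_1,\quad x_1\xrightarrow{end}x_3.$$

Its only marked state is $x_3$.

The *hidden part* contains the states of the automaton and two further states $h$ and $o$. It is entered from $x_0$ by $\alpha$, after which *start* leads to $h$. From $h$, the event *end* leads to the unsafe state. All states of the hidden part are marked.

An *arc* $(a,c)$ stands for a chain consisting of a fresh uncontrollable unobservable event, then $c$ occurrences of $\alpha$, then $a$. The fresh events keep the plant deterministic. The hidden part has these arcs:

- for each transition from $p$ to $p'$ with label $a$ and weight $c$, arcs $(a,c)$ from both $p$ and $h$ to $p'$;
- an arc $(\#,1)$ from every state of the automaton to $h$;
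- for every $a\in\Omega$, arcs $(a,1)$ from both $h$ and $o$ to $o$;
- an arc $(\#,2)$ from $o$ to $h$.

A block $w\#$ takes $|w|+1$ rounds. If $\alpha$ is disabled, the cheapest route from $h$ to $h$ through the automaton costs $F(w)+1$. The route through $o$ costs $|w|+2$.

*Suppose that $F(w)>|w|$ for some $w$.* Let the supervisor always disable $\alpha$ and allow only the report sequence $\textit{start}\,(w\#)^j\,\textit{end}$. It meets the nonblocking requirement at both service levels.

An unsafe run pays at least $|w|+2$ in every block. At rate $\delta=1+1/(2|w|+2)$, it exceeds the rate allowance by at least $j/2$. Taking $j>2b$ gives a $(b,\delta)$-resilient supervisor. Hence the capacity exceeds $1$.

*Suppose that (F1) holds.* Fix an integer $j\ge1$. Since *start* is uncontrollable, any resilient supervisor allows an attack-free run with reports

$$\textit{start}\ w_1\#\cdots w_t\#\ \textit{end}.$$

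The attacker reproduces these reports in the hidden part. It goes through $o$ in blocks of at least $j$ rounds. In shorter blocks it takes a cheapest route through the automaton.

Every complete block costs at most $1+1/j$ times its length. The cost of a partial block exceeds its length by at most $j$. The first round costs at most $1$, and the round of *end* costs nothing.

The resulting unsafe run is $(2j,1+1/j)$-admissible. Thus $1+1/j\notin\mathcal R$ for every $j$, and the capacity is at most $1$. ∎
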